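# The Limits of Adaptive Forgetting in Non-stationary Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted UCB for non-stationary linear bandits is known to have dynamic regret $\tilde O(d^{3/4}P_T^{1/4}T^{3/4})$, where $d$ is the dimension, $P_T$ the path length and $T$ the horizon. The minimax order is $P_T^{1/3}T^{2/3}$. Wang, Zhao and Zhou ask whether an adaptively chosen discount factor closes this gap, and whether finer measures of gradual drift explain the success of weighting. We answer both questions for every data-dependent, randomized rule of discounting, window shrinking or restarting. If arm sets can react to past pulls, the best regret of any such rule is $\tilde\Theta(d^{5/8}P_T^{1/4}T^{3/4})$. Under an $\ell_q$ Sobolev budget $P$ it is $\tilde\Theta\big(T(d^{5/2}P/T)^{q/(3q+1)}\big)$, and a constant discount attains it. Even on a fixed set of three arms, two changes force every rule to suffer $\tilde\Omega(T^{2/3})$, although other algorithms achieve $\tilde O(\sqrt T)$. Reaction is necessary for the first bound: on arm sets fixed in advance, a schedule of restarts achieves $\tilde O(d(1+P_T)^{1/3}T^{2/3})$ without knowing $P_T$.

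## I. Introduction

In a non-stationary linear bandit, the mean reward of an arm is its inner product with an unknown parameter $\theta_t$ that moves over time. The learner competes with the best arm of each round. The movement is usually measured by the path length $P_T=\sum_{t<T}\|\theta_{t+1}-\theta_t\|_2$.

The standard approach runs an upper confidence bound (UCB) algorithm that forgets old data, through a sliding window [2], a discount [3] or restarts [4]. Wang, Zhao and Zhou [1] prove regret $\tilde O(d^{3/4}P_T^{1/4}T^{3/4})$ for LB-WeightUCB, which uses a constant discount $\gamma$. Their result allows time-varying arm sets. It does not match the lower bound of order $P_T^{1/3}T^{2/3}$ [2], which other kinds of algorithms attain [6], [7].

Two directions for improvement are proposed in [1]. The first is to select a discount $\gamma_t\in[0,1]$ from the data in every round. The motivation is that MASTER [6], which is optimal on fixed arm sets, resembles the case $\gamma_t\in\{0,1\}$. The second is to replace $P_T$ by a Sobolev or Hölder measure, since $P_T$ does not distinguish gradual drift from jumps.

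Ruling out adaptive rules requires more than a bad instance for each constant $\gamma$. An adaptive rule can run arbitrary tests on the whole history, and can restart just before a biased estimate does harm. Theorem 5 below shows that such a rule defeats every instance fixed in advance.

**Table I.** Regret of UCB learners that forget (Definition 1). Except in the third row, the confidence radius is $\tilde\Theta(\sqrt d)$. Lower bounds hold for all adaptive rules, in the parameter ranges of the theorems.

| Setting | Previous work | Our results |
|---|---|---|
| Reactive arm sets, $P_T\le P$ | $\tilde O(d^{3/4}P^{1/4}T^{3/4})$ [1] | $\tilde\Theta(d^{5/8}P^{1/4}T^{3/4})$ [Theorems 1, 2] |
| Reactive arm sets, $\ell_q$ budget $P$ | as above | $\tilde\Theta\big(T(d^{5/2}P/T)^{q/(3q+1)}\big)$ [Theorems 1, 2] |
| Reactive arm sets, uncapped radius | — | $\Omega(P^{2/7}T^{5/7})$ [Theorem 3] |
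| Three fixed arms, two changes | $\tilde O(T^{2/3})$ [8] | $\tilde\Theta(T^{2/3})$ [Theorems 4, 5] |
| Oblivious arm sets, unknown $P_T\ge1$ | $\tilde O(d^{3/4}P_T^{1/4}T^{3/4})$ [1] | $\tilde O(dP_T^{1/3}T^{2/3})$ [Theorem 5] |

**Our Results.** Table I summarizes the bounds.

1. When arm sets may react to past pulls, the bound of [1] can be improved by a factor $d^{1/8}$ and, up to logarithms, no further, however the weights are chosen.
2. Gradual drift improves the exponent of $T$ from $3/4$ towards $2/3$, but reaches $2/3$ only for Lipschitz paths. Restarts gain as much as weights do.
3. On a fixed arm set, no schedule reproduces the guarantees of MASTER.
4. On oblivious arm sets with $P_T\ge1$, a schedule attains the optimal order without prior knowledge.

The main new device is a *sentinel* arm. Under every admissible weighting, its index exceeds that of a hidden good arm. A learner that forgets enough to reconsider the hidden arm therefore pulls the sentinel first, and both arms are then withdrawn.

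## II. Related Work

**Non-stationary Linear Bandits.** The algorithms of [2]–[4] were first claimed to have regret of order $T^{2/3}$. Zhao and Zhang [5] refuted a shared step in the bias analysis and recovered $T^{3/4}$. MASTER [6] is optimal on fixed arm sets without prior knowledge. For known $P_T$, Hu et al. [7] obtain $\tilde O(d\sqrt T+d^{5/6}P_T^{1/3}T^{2/3})$ on reactive arm sets by aggregating randomized regression-based learners. Theorem 1 separates all adaptive forgetting rules from their algorithm by a polynomial factor. We know of no earlier lower bound of this kind. Wu [9] shows that time-uniform concentration for discounted sums requires an extra $\log T$ term, which our Lemma 4 includes. For smooth drift in multi-armed bandits, see [13].

**Lower Bound Techniques.** Lattimore, Szepesvári and Weisz [10] mislead LinUCB with small reward errors on short feature vectors. Our probe arms adapt this idea to drift. Hiding a change in a period when an arm is not sampled follows Garivier and Moulines [11]. An adversary that retracts an opportunity once it is probed appears in Qian and Wei [12]. There the losses react, whereas our parameter path is fixed in advance.

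**Change Detection.** Randomly timed re-exploration is used in [14], [6]. That a larger radius preserves optimism under small drift also underlies [6]. Algorithm 1 combines these ideas with Sellke's algorithm for chasing convex functions [15].

## III. Reactive Arm Sets

### A. Problem Setting

Let $T\ge2$. In round $t\in[T]$ the learner sees a compact subset $\mathcal X_t$ of the unit ball $\mathbb B\subset\mathbb R^d$. It pulls $X_t\in\mathcal X_t$ and receives $r_t=X_t^\top\theta_t+\eta_t$. The parameters $\theta_t\in\mathbb B$ are fixed before play, and $\eta_t$ is conditionally 1-sub-Gaussian. The dynamic regret is
$$\text{D-Reg}_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}x^\top\theta_t-X_t^\top\theta_t\Big).$$
Arm sets are *oblivious* if they are fixed before play. They are *reactive* if $\mathcal X_t$ may depend on earlier pulls and rewards, as in [7], [16].

For $q\in[1,\infty]$ we measure drift by the discrete Sobolev seminorm
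$$P_{T,q}=T\Big(\frac1T\sum_{t<T}\|\theta_{t+1}-\theta_t\|_2^q\Big)^{1/q}.$$
Thus $P_{T,1}=P_T$, while $P_{T,\infty}\le P$ means that every step has length at most $P/T$.

**Definition 1** (Forgetting UCB learner). Fix $\lambda\ge1$. After seeing $\mathcal X_t$, the learner chooses weights $(w_{t,s})_{s<t}$ and a radius $\beta_t$, by any randomized function of the entire history, subject to two conditions.

- **(F1)** Older data weigh no more than newer data: $0\le w_{t,1}\le\dots\le w_{t,t-1}\le1$.
- **(F2)** Lost weight is not restored: $w_{t+1,s}\le w_{t,s}$.

It sets $V_t=\lambda I_d+\sum_{s<t}w_{t,s}X_sX_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s<t}w_{t,s}r_sX_s$. It then pulls any maximizer over $\mathcal X_t$ of
$$U_t(x)=x^\top\hat\theta_t+\beta_t\|x\|_{V_t^{-1}}.\tag{1}$$

The definition includes LB-WeightUCB with any adaptive sequence $\gamma_t\in[0,1]$. It also includes windows whose left end advances adaptively, restarts triggered by any detector, and combinations of these. The lower bounds use the following assumption, which makes $\beta_t$ a valid confidence radius on our stationary instances.

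**Assumption 1.** The noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\in[0,1]$. The radii satisfy $\beta\le\beta_t\le B$ for constants $\beta,B$ with $\beta\ge\max\{\sqrt\lambda,\,10\sigma\sqrt{\log(2T)}\}$.

The tuning of [1, Theorem 1] for 1-sub-Gaussian noise satisfies this for all $\sigma\le1/8$, with $\beta,B=\tilde\Theta(\sqrt d)$. Our upper bounds use the tuning
$$\rho=5\sqrt{d\log(2T)},\qquad\lambda=d,\qquad\beta_t=3\rho,\tag{2}$$
which satisfies it for all $\sigma\le1$.

### B. Lower Bound and Regret Guarantee

Write $\alpha=1/(3+1/q)\in[1/4,1/3]$. In this section the learner may know $P$ and $q$.

**Theorem 1.** *Let $d\ge4$, $q\in[1,\infty]$ and $\xi=\big(\beta^3d^{3/2}P/(800BT)\big)^{\alpha}$. Suppose that*
$$\xi\le\min\Big\{\frac1{\sqrt d},\frac{\beta\sqrt d}{2400B}\Big\}\qquad\text{and}\qquad P\ge12\,\xi^{1/q-1}.\tag{3}$$
*Under Assumption 1, for every forgetting UCB learner there is an instance with $P_{T,q}\le P$ and reactive arm sets of at most three arms on which*
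$$\mathbb E[\text{D-Reg}_T]\ge\xi T/1728.$$

For $\beta,B=\tilde\Theta(\sqrt d)$ the bound is $\tilde\Omega\big(T(d^{5/2}P/T)^\alpha\big)$. Up to logarithmic factors, the first condition in (3) then holds when $T/P\gtrsim d^{9/2}$. The second reads $P\ge12$ for $q=1$, and holds for every $q$ when $P\gtrsim T^{1/4}$. A constant discount matches the bound.

**Theorem 2.** *Let $\zeta=(d^{5/2}P/T)^\alpha\in(0,1/2]$ and $H=d^2/\zeta^2$. Use tuning (2) and $w_{t,s}=(1-1/H)^{t-1-s}$. On every instance with reactive arm sets and $P_{T,q}\le P$,*
$$\mathbb E[\text{D-Reg}_T]=\tilde O(\zeta T+d\sqrt T).$$
*The same holds for restarting every $\lfloor H\rfloor$ rounds.*

The resulting rates for $q=1,2,\infty$ are
$$d^{5/8}P^{1/4}T^{3/4},\qquad d^{5/7}P^{2/7}T^{5/7},\qquad d^{5/6}P^{1/3}T^{2/3}.$$
Since $P_T\le P_{T,q}$, the algorithm of [7] attains the last rate for every $q$.

A learner could try to escape Theorem 1 by occasionally using a huge radius, which explores without forgetting. This still does not give the minimax order.

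**Theorem 3.** *Let $d=5$ and $54\le P\le T/(3000\beta^2)$. Under Assumption 1 with $B=\infty$, every forgetting UCB learner has $\mathbb E[\text{D-Reg}_T]=\Omega(\beta^{4/7}P^{2/7}T^{5/7})$ on some instance with reactive arm sets and $P_T\le P$.*

The proofs of Theorems 1–3 are in Appendix A.

### C. The Hard Instance

Take integers $h\ge d\beta^2$ and $k\ge1$, and put
$$m=(d-3)h,\qquad\Delta=\frac{\beta}{4\sqrt h},\qquad\epsilon=\sqrt{k/m}.$$
We require $\epsilon\le1/2$ and $d\le T$. The stationary reference parameter is
$$\theta^0=\big(0,-\tfrac14,-\tfrac1{16},-\Delta,\dots,-\Delta\big).$$
We call $e_2/3$ the *hidden arm* and $e_3$ the *sentinel*.

**Arm Sets.** Time is divided into *slots*, each made of six phases of $m$ rounds. Rounds after the last complete slot offer only $\{0\}$.

| Phase | Arm set |
|---|---|
| 1 | $\{0,e_i\}$ for $h$ rounds, for each $i=4,\dots,d$ |
| 2 | $\{e_3\}$ for $k$ rounds, then $\{0\}$ |
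| 3 | the probe $\{\tfrac12e_1+\epsilon e_2\}$ |
| 4 | $\{0\}$ |
| 5 | the probe $\{-\tfrac12e_1+\epsilon e_2\}$ |
| 6 | $\{0,e_2/3,e_3\}$ until $e_3$ is pulled in this phase, then $\{0\}$ |

A slot is *closed* if the sentinel is pulled in its phase 6, and *open* otherwise. Let $N_i(t)=\sum_{s<t}w_{t,s}\mathbf 1\{X_s=e_i\}$.

**Lemma 1.** *Under Assumption 1 and $\theta_t\equiv\theta^0$, the following hold on an event $\mathcal E$ of probability at least $1/2$.*

*(a) The hidden arm is never pulled.*

*(b) Suppose a slot is closed in round $t$ and $N_3(t)\le k$. If a complete slot follows, its phase 1 incurs regret $m\Delta$.*

*(c) If $k\ge576B^2$, then $N_3(t)\le k$ in every round $t$ that closes a slot.*

**Drifting Alternatives.** Let $\chi_t$ equal $1$ in phases 1–3 and $-1$ in phase 5. Interpolate linearly in phases 4 and 6, so that $|\chi_{t+1}-\chi_t|\le2/m$. For an interval $I$ of $\ell$ rounds define
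$$\theta^I_t=\theta^0+\psi_t\,(e_2-2\epsilon\chi_te_1),\qquad\psi_t=\tfrac12\big(1-\operatorname{dist}(t,I)/\ell\big)^+.\tag{4}$$
The perturbation is orthogonal to every arm on offer except the hidden one. During $I$ the hidden arm has mean $1/12$ and is optimal.

*Proof sketch of Theorem 1.* By Lemma 1(a), the learner cannot tell $\theta^0$ from any $\theta^I$. If it closes many slots, it pays order $\Delta$ per round under $\theta^0$. If it leaves many slots open, it pays order $\ell$ under some $\theta^I$. The path $\theta^I$ moves at speed about $\epsilon/m$ for about $\ell$ rounds. Setting $\ell\approx\Delta T$ and spending the whole budget gives $\Delta\approx\xi$. ∎

**Remark 1.** If the learner is deterministic and $\sigma=0$, the arm sets above form a deterministic sequence. Theorem 1 then holds with oblivious arm sets.

## IV. Fixed Arm Set

We now take $d=2$ and $\mathcal X_t=\{0,e_1,e_2\}$ in every round. To re-examine a clearly bad arm, the learner must also discard its evidence about a nearly optimal arm. This gives the following trade-off.

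**Theorem 4.** *Under Assumption 1, for every forgetting UCB learner and every integer $\ell\in[1,T]$, at least one of the following holds.*

*(a) On some stationary instance, $\mathbb E[\text{D-Reg}_T]\ge\beta T/(312B\sqrt\ell)$.*

*(b) On some instance with at most two changes and $P_T\le1$, $\mathbb E[\text{D-Reg}_T]\ge\ell/16$.*

The proof is in Appendix B. Suppose $B/\beta$ is polylogarithmic. Taking $\ell\approx T^{2/3}$ gives regret $\tilde\Omega(T^{2/3})$ with at most two changes. Moreover, a learner with stationary regret $\tilde O(\sqrt T)$ suffers $\tilde\Omega(T)$ on some instance with at most two changes.

MASTER has regret $\tilde O(\sqrt T)$ on all these instances [6], so no discount schedule can imitate it. The difference is that MASTER suspends base learners and later resumes them, which (F2) excludes.

## V. Oblivious Arm Sets

We show that reaction is necessary in Theorem 1, and that the exponent $2/3$ from Theorem 4 is tight. The algorithm always pulls by (1), and only decides when to restart.

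**Misfit Test.** The schedule keeps a reference vector $\tilde\theta\in\mathbb B$. For an interval $I$ of $n\ge1$ rounds, let $V_I=dI_d+\sum_{s\in I}X_sX_s^\top$ and
$$M_I(\theta)=\max\Big\{\Big\|\sum_{s\in I}(X_s^\top\theta-r_s)X_s\Big\|_{V_I^{-1}},\ \frac1{\sqrt n}\sum_{s\in I}(X_s^\top\theta-r_s)\Big\}.$$

**Reference Update.** When the misfit is large, the schedule passes the convex function
$$F_I(\theta)=n^{-1/2}\big(M_I(\theta)-\rho\big)^++\operatorname{dist}(\theta,\mathbb B)$$
to the chasing algorithm of [15], restated as Theorem 7.

**Algorithm 1** (Self-tuned restarts). Use tuning (2). Set $\tilde\theta=0$, $Q=1$ and $a=1$. For $t=1,\dots,T$:

1. With probability $(Q/T)^{2/3}$, set $a=t$.
2. Pull by (1) with $w_{t,s}=\mathbf 1\{s\ge a\}$, and observe $r_t$.
3. If $M_{[a,t]}(\tilde\theta)>2\rho$, raise an *alarm*:
   - pass $F_{[a,t]}$ to the chaser, and let $\tilde\theta$ be the projection of its answer onto $\mathbb B$;
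   - add $(t-a+1)^{-1/2}$ to $Q$;
   - set $a=t+1$.

Step 1 is well defined because $Q\le t$ at that point. Alarms certify movement of the true parameter, so $Q$ can stand in for the unknown path length.

**Lemma 2.** *On an event $\mathcal G$ of probability at least $1-T^{-10}$, the counter always satisfies $Q\le\bar Q:=C(1+P_T)$, where $C\ge1$ is a universal constant.*

**Theorem 5.** *On oblivious arm sets, Algorithm 1 is a forgetting UCB learner with*
$$\mathbb E[\text{D-Reg}_T]=O\big(d\log(2T)\,(1+P_T)^{1/3}T^{2/3}\big).$$

The proofs are in Appendix C. For $P_T\ge1$ the order in $P_T$ and $T$ is optimal [2]. By Theorem 4, a schedule with regret $\tilde O(T^{2/3})$ for all $P_T\le1$ must have stationary regret $\tilde\Omega(T^{2/3})$. So the term $T^{2/3}$ at $P_T=0$ is also necessary.

## VI. Conclusion

We have determined how much adaptive weights can improve LB-WeightUCB. On reactive arm sets they give no polynomial gain over a constant discount, for any Sobolev exponent. On oblivious arm sets they give the optimal path-length rate, and binary discounts suffice. They cannot give $\sqrt T$ regret under a bounded number of changes, even on a fixed arm set.

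The lower bounds concern Definition 1. They do not cover several parallel estimators, direction-dependent forgetting, or pulls that override the index. For $q>1$, budgets below the range (3) remain open. We do not prove that the exponent in Theorem 3 is tight, and we make no claim about the running time of Algorithm 1.

## Appendix A. Analysis of Reactive Arm Sets

Throughout, $\nu_i(t)=\|e_i\|_{V_t^{-1}}$. Lemmas 3–7 are in Appendix D.

### A. Proof of Lemma 1

Let $\mathcal E$ be the event of Lemma 5 for the coordinate groups $\{1,2\},\{3\},\dots,\{d\}$. For $i\ge3$ we have $\nu_i(t)^{-2}=\lambda+N_i(t)$.

**Part (a).** Let $t$ be a round of slot $J$ in which the hidden arm is offered. For $j\le J$, let $\omega_j$ be the weight at time $t$ of the first round of phase 3 in slot $j$.

Assign to $j$ the $k$ sentinel pulls in phase 2 of slot $j$, and the at most one sentinel pull in phase 6 of slot $j-1$. This accounts for all sentinel pulls before $t$. By (F1), each pull assigned to $j$ has weight at most $\omega_j$. Hence
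$$\nu_3(t)^{-2}\le\lambda+(k+1)\sum_{j\le J}\omega_j.$$
Every probe round of slot $j$ has weight at least $\omega_j$. So for each $z\in\mathbb R^d$ with $z_2=1$,
$$z^\top V_tz\ge\lambda+m\big[(\epsilon+z_1/2)^2+(\epsilon-z_1/2)^2\big]\sum_{j\le J}\omega_j\ge\lambda+2k\sum_{j\le J}\omega_j.$$
The minimum of $z^\top V_tz$ over such $z$ equals $\nu_2(t)^{-2}$. Thus $\nu_2(t)\le\nu_3(t)$, and Lemma 5 gives
$$U_t(e_2/3)\le-\tfrac1{12}+\tfrac12\beta_t\nu_2(t)<-\tfrac1{16}+\tfrac12\beta_t\nu_3(t)\le U_t(e_3).$$

**Part (b).** Fix $i\ge4$. Each slot up to round $t$ contains at most $h$ pulls of $e_i$, followed by $k$ sentinel pulls. By (F1), $N_i(t)\le(h/k)N_3(t)\le h$.

By (F2), $N_i(t')\le2h$ for all $t'$ in phase 1 of the next slot. Since $\lambda\le\beta^2\le h$,
$$U_{t'}(e_i)\ge-\Delta+\frac{\beta}{2\sqrt{3h}}>0=U_{t'}(0).$$
All $m$ rounds of that phase therefore incur regret $\Delta$.

**Part (c).** In a closing round, $0\le U_t(e_3)\le-\frac1{16}+\frac32B\nu_3(t)$. Hence $\lambda+N_3(t)\le576B^2$. ∎

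### B. Proof of Theorem 1

**Parameters.** Take $h=\lceil\beta^2/\xi^2\rceil$ and $k=\lceil576B^2\rceil$. By (3) and $1\le\beta\le B$, we have $h\ge d\beta^2$ and
$$\frac\xi6\le\Delta\le\frac\xi4,\qquad\frac{d\beta^2}{4\xi^2}\le m\le\frac{2d\beta^2}{\xi^2},\qquad\epsilon\le\frac{50B\xi}{\beta\sqrt d}\le\frac12.$$
The definition of $\xi$ and both conditions in (3) give
$$T\xi^3=\frac{\beta^3d^{3/2}P}{800B}\,\xi^{-1/q}\ge\frac{12\beta^3d^{3/2}}{800B\xi}\ge36d\beta^2.$$
Hence $d\le T$ and $18m\le\xi T$. Put $L=\lfloor\xi T/(18m)\rfloor\ge1$ and $\ell=6mL$, so that $\xi T/6\le\ell\le\xi T/3$.

Starting from round 1, form $G=\lfloor T/\ell\rfloor-1$ consecutive *stretches* of $L$ slots each. Then $G\ell\ge T-2\ell\ge T/2$, and every slot in a stretch is followed by a complete slot.

**Admissibility.** Let $I$ be a stretch. The path (4) satisfies
$$\|\theta_t^I\|_2^2\le\epsilon^2+\tfrac1{16}+\tfrac1{256}+d\Delta^2<1.$$
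It has at most $3\ell$ nonzero steps, each of length at most $1/\ell+2\epsilon/m$. Therefore
$$P_{T,q}\le T\Big(\frac{3\ell}T\Big)^{1/q}\Big(\frac1\ell+\frac{2\epsilon}m\Big)\le6\,\xi^{1/q-1}+\frac{400BT\,\xi^{3+1/q}}{\beta^3d^{3/2}}\le\frac P2+\frac P2.$$

**Coupling.** Run the learner on $\theta^0$ and on each $\theta^I$ with the same noise and the same internal randomness. Let $\mathcal E$ be the event of Lemma 1 in the run on $\theta^0$. On $\mathcal E$ that run never pulls the hidden arm. Every other arm on offer has the same mean under $\theta^0$ and $\theta^I_t$. By induction on $t$, all runs have identical arm sets, weights, pulls and rewards on $\mathcal E$.

**Averaging.** For each slot, $\Pr[\mathcal E,\text{ closed}]+\Pr[\mathcal E,\text{ open}]\ge1/2$. So one of the two terms has average at least $1/4$ over the $GL$ slots.

If it is the first, Lemma 1(b) and (c) show that the expected regret on $\theta^0$ is at least
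$$GLm\Delta/4=G\ell\Delta/24\ge\xi T/288.$$
If it is the second, its average is at least $1/4$ within some stretch $I$. Under $\theta^I$, on $\mathcal E$, each open slot of $I$ has $m$ rounds of regret $1/12$. The expected regret on $\theta^I$ is then at least $Lm/48=\ell/288\ge\xi T/1728$. ∎

### C. Proof of Theorem 2

Work on the event $\mathcal G$ of Lemma 4, whose complement contributes $O(1)$. Let $\gamma=1-1/H$ and $v_u=\|\theta_{u+1}-\theta_u\|_2$. The single-norm decomposition of [1] gives
$$\|\hat\theta_t-\theta_t\|_{V_t}\le\sqrt d+\rho+A_t,\qquad A_t=\Big\|\sum_{s<t}w_{t,s}X_sX_s^\top(\theta_s-\theta_t)\Big\|_{V_t^{-1}}.$$

**Bias Part.** By Lemma 7(a) and Minkowski's inequality,
$$A_t\le\Big(\sum_{s<t}w_{t,s}\Big(\sum_{u=s}^{t-1}v_u\Big)^2\Big)^{1/2}\le\sum_{u<t}v_u\Big(\sum_{s\le u}w_{t,s}\Big)^{1/2}\le\sqrt H\sum_{u<t}\gamma^{(t-1-u)/2}v_u.$$
This saves a factor $\sqrt d$ over the corresponding bound in [1]. The convolution kernel has $\ell_1$ norm at most $2H^{3/2}$, so Young's inequality gives
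$$\|A\|_q\le2H^{3/2}\,T^{1/q}P/T=2\sqrt d\,(\zeta T)^{1/q}\le\rho\,(\zeta T)^{1/q}.$$
At most $\zeta T$ rounds have $A_t>\rho$, and none do if $q=\infty$. These rounds cost at most $2\zeta T$.

**Variance Part.** In all other rounds $\|\hat\theta_t-\theta_t\|_{V_t}\le3\rho$. Optimism then bounds the regret of the round by $6\rho\|X_t\|_{V_t^{-1}}$. By Lemma 7(b), Cauchy–Schwarz and $\log(1/\gamma)\le2/H$, these terms sum to $\tilde O(dT/\sqrt H+d\sqrt T)=\tilde O(\zeta T+d\sqrt T)$.

For periodic restarts, the kernel is at most $\sqrt H$ on at most $H$ lags, so the bias bound is unchanged. For the variance part, apply Lemma 7(b) with $\gamma=1$ in each period. ∎

### D. Proof of Theorem 3

Start from the construction of Section III-C in dimension four. Append a fifth coordinate with parameter $-1/32$, and add the arm $e_5$ whenever the hidden arm is offered. Lemma 1 holds with the same proof.

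**Parameters.** Let $\xi=(\beta^2P/(6T))^{2/7}\le1/16$, $m=h=\lceil\beta^2/\xi^2\rceil$ and $k=\lceil\beta\sqrt m\rceil$. Then
$$k\ge16\lambda,\qquad k\ge4m\Delta,\qquad\epsilon^2\le2\xi,\qquad T\xi^3=\frac{\beta^2P}{6\sqrt\xi}\ge36\beta^2.$$
So $18m\le\xi T$, and we define $L$, $\ell$ and the stretches as before. The paths (4) stay in $\mathbb B$, and
$$P_T\le3+2\epsilon\xi T/m\le3+3T\xi^{7/2}/\beta^2\le P.$$

**Cost of Closing.** Work on $\mathcal E$ under $\theta^0$. Consider a slot of a stretch that is closed in round $t$. If $N_3(t)\le k$, Lemma 1(b) charges it regret $m\Delta$. Otherwise call the slot *marked*.

For a marked slot, $U_t(e_3)\ge U_t(e_5)$ and Lemma 5 imply $3\nu_3(t)\ge\nu_5(t)$. Since $N_3(t)>k\ge16\lambda$,
$$N_5(t)\ge\frac{N_3(t)-8\lambda}9\ge\frac{N_3(t)+k}{36}.$$
By Lemma 3, some window $[a,t)$ has unweighted pull counts with $n_5\ge(n_3+k)/36$. If this window meets $r$ slots, it contains phase 2 of the last $r-1$ of them. Thus $n_5\ge rk/36$.

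By Lemma 6, the total number of pulls of $e_5$ is at least $k/36$ times the number of marked slots. Each such pull costs $1/32$. The regret is therefore at least $m\Delta/288$ times the number of closed slots in the stretches. The coupling and averaging steps of Theorem 1 now give $\Omega(\xi T)$. ∎

## Appendix B. Analysis of the Fixed Arm Set

*Proof of Theorem 4.* Let $\Delta=\beta/(13B\sqrt\ell)$ and run the learner on $\theta^0=(-\Delta,-1/4)$. Work on the event $\mathcal E$ of Lemma 5 for the groups $\{1\},\{2\}$. Let $T_i$ be the total number of pulls of $e_i$.

**Weighted Counts.** A pull of $e_2$ requires $U_t(e_2)\ge0$, hence $\lambda+N_2(t)\le36B^2$. Applying (F2) from the most recent such pull gives $N_2(t)\le36B^2$ in every round.

A pull of $0$ requires $U_t(e_1)\le0$, hence $\lambda+N_1(t)\ge\beta^2/(4\Delta^2)\ge42B^2\ell$. Since $1\le\lambda\le B^2$, every round that pulls $0$ satisfies
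$$N_1(t)\ge\ell\,(N_2(t)+1).$$
By Lemma 3, some window $[a,t)$ then has unweighted counts with $n_1\ge\ell(n_2+1)$.

**Counting Blocks.** Cut time into cells after each pull of $e_2$, and mark the cells that contain a pull of $0$. The window above lies within $n_2+1$ consecutive cells, ending with the cell of $t$. By Lemma 6, at most $T_1/\ell$ cells are marked.

Now take $\lfloor T/\ell\rfloor$ disjoint blocks of $\ell$ consecutive rounds. A block with pulls of both $0$ and $e_2$ contains the first or last round of a marked cell. There are at most $2T_1/\ell$ such blocks. At most $(T_1+T_2)/\ell$ blocks have no pull of $0$. Since $\text{D-Reg}_T\ge\Delta(T_1+T_2)$, at most $3\,\text{D-Reg}_T/(\Delta\ell)$ blocks contain a pull of $e_2$.

**The Alternative.** If (a) fails, then $\mathbb E[\text{D-Reg}_T]<\Delta T/24$ on $\theta^0$, and so
$$\sum_{\text{blocks}}\Pr[\mathcal E,\ e_2\text{ is pulled in the block}]<\frac T{8\ell}\le\frac14\Big\lfloor\frac T\ell\Big\rfloor.$$
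As $\Pr[\mathcal E]\ge1/2$, some block has no pull of $e_2$ with probability at least $1/4$. Raise the second coordinate of the parameter to $+1/4$ on that block only. This path has at most two changes and length at most $1$. With shared noise and randomness, the two runs agree whenever the first avoids $e_2$ in the block. The second run then loses at least $\ell/4$, which proves (b). ∎

## Appendix C. Analysis of Algorithm 1

Let $\mathcal G$ be the event of Lemma 4, and let $P_I$ be the path length within an interval $I$. By Lemma 7(a), $M_I$ is $\sqrt{|I|}$-Lipschitz. By the same lemma, on $\mathcal G$,
$$M_I(\theta)\le\rho+\sqrt{|I|}\,\max_{s\in I}\|\theta-\theta_s\|_2.\tag{5}$$
We also use a consequence of Hölder's inequality. Any $N$ disjoint subintervals of $[T]$ with lengths $n_i$ satisfy
$$N\le\Big(\sum_in_i^{-1/2}\Big)^{2/3}T^{1/3}.\tag{6}$$

### A. Proof of Lemma 2

Let $I_1,I_2,\dots$ be the disjoint intervals that raise alarms. Let $y_0=0,y_1,\dots$ be the chaser's points, and let $\Pi$ be the projection onto $\mathbb B$. The function $\phi_i=|I_i|^{-1/2}(M_{I_i}-\rho)^+$ is 1-Lipschitz, and the reference at alarm $i$ is $\Pi y_{i-1}$. Hence
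$$\rho\,|I_i|^{-1/2}\le\phi_i(\Pi y_{i-1})\le\phi_i(\Pi y_i)+\|y_i-y_{i-1}\|_2\le F_{I_i}(y_i)+\|y_i-y_{i-1}\|_2.$$
Compare with the points $z_i=\theta_{\max I_i}$. By (5), $F_{I_i}(z_i)\le P_{I_i}$, so their total chasing cost is at most $1+2P_T$. Theorem 7 and the definition of $\rho$ give $\sum_i|I_i|^{-1/2}=O(1+P_T)$. ∎

### B. Proof of Theorem 5

The start $a$ never decreases, so (F1) and (F2) hold. An *epoch* is a maximal run of rounds played with the same $a$. Let $\tilde\theta_t$ be the reference in round $t$, and define
$$f_t(\theta)=\max_{x\in\mathcal X_t}x^\top\theta,\qquad g_t=\big(f_t(\theta_t)-f_t(\tilde\theta_t)\big)^+\le2.$$
Put $\kappa=6\rho\sqrt{2d\log(2T)}$ and $\bar N=\bar Q^{2/3}T^{1/3}$. We must show that the expected regret is $O(\kappa\sqrt{\bar NT})$.

**Regret Against the Reference.** Suppose $\theta\in\mathbb B$ satisfies $M_{[a,t-1]}(\theta)\le2\rho$, or that $a=t$. Then $\|\theta-\hat\theta_t\|_{V_t}\le2\rho+\sqrt d\le3\rho$, and therefore
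$$f_t(\theta)\le U_t(X_t)\le X_t^\top\theta+6\rho\|X_t\|_{V_t^{-1}}.\tag{7}$$
Step 3 ensures that this applies to $\tilde\theta_t$ in every round. So the regret in round $t$ is at most
$$g_t+6\rho\|X_t\|_{V_t^{-1}}+X_t^\top(\tilde\theta_t-\theta_t).$$
By Lemma 7(b), the middle terms sum to at most $\kappa\sqrt n$ over the first $n$ rounds of an epoch.

The last term equals $(X_t^\top\tilde\theta_t-r_t)+\eta_t$. In an epoch of length $n$, the first $n-1$ rounds pass the misfit test. On $\mathcal G$, the last terms therefore sum to at most $3\rho\sqrt n+2\le\kappa\sqrt n$. If there are $E$ epochs, we obtain on $\mathcal G$
$$\text{D-Reg}_T\le\sum_tg_t+2\kappa\sqrt{ET}.\tag{8}$$

On $\mathcal G$ there are at most $\bar N$ alarms, by Lemma 2 and (6). The expected number of random restarts made while $Q\le\bar Q$ is at most $\bar N$. Thus $\mathbb E[E\,\mathbf 1_{\mathcal G}]\le3\bar N$, and it remains to bound $\sum_tg_t$.

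**Calm Intervals.** Partition $[T]$ greedily into maximal intervals $J$ with $\sqrt{|J|}\,P_J\le1$, and call them *calm*. Extending any but the last by one round gives path length above $(2|J|)^{-1/2}$. By (6), there are $O(\bar N)$ calm intervals.

Suppose an epoch starts at $a$ and contains $c$, and that $[a,c]$ lies in one calm interval. On $\mathcal G$, (5) shows that (7) also applies to $\theta_t$ for each $t\in[a,c]$. Hence $f_t(\theta_t)\le U_t(X_t)\le f_t(\tilde\theta_t)+6\rho\|X_t\|_{V_t^{-1}}$, and
$$\sum_{t=a}^cg_t\le\kappa\sqrt{c-a+1}.\tag{9}$$

**One Stage.** Cut time into *stages* after each alarm. Condition on the history before the first round $\tau$ of a stage. The reference and the restart probability $p$ are then fixed until the stage ends.

For this step, define $g_t$ for all $t\ge\tau$ using this reference, and write $g(I)=\sum_{t\in I}g_t$. These numbers are deterministic under the conditioning, *because the arm sets are oblivious*.

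Cut $[\tau,T]$ into *segments* at the ends of calm intervals, and also after every $\lfloor1/p\rfloor$ rounds counted from $\tau$. In each segment, repeatedly remove the shortest initial interval $K$ with $g(K)>2\kappa\sqrt{|K|}$. Call the removed intervals *heavy*.

Every proper prefix $I$ of a heavy interval has $g(I)\le2\kappa\sqrt{|I|}$. The same holds for every prefix of what remains of a segment. In particular, heavy intervals satisfy $g(K)\le3\kappa\sqrt{|K|}$. Hence
$$g(\text{stage})\le3\kappa Y+2\kappa\sum_{\text{segments }S}\sqrt{|S\cap\text{stage}|},\qquad Y=\sum_{\text{heavy }K\subseteq\text{stage}}\sqrt{|K|}.\tag{10}$$

Let $Z$ be the increase of $Q$ at the end of the stage, with $Z=0$ if no alarm occurs. Give the stage its own independent restart coins for all rounds $t\ge\tau$, discarding those left unused.

Fix a heavy interval $K=[b,c]$ and an integer $a\in[b,b+|K|/4]$. There are at least $|K|/4$ such $a$. The prefix bound gives $g([b,a-1])\le\kappa\sqrt{|K|}$, so $g([a,c])>\kappa\sqrt{|K|}$.

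Let $R_a$ be the event that the stage reaches round $a$, the coin of round $a$ restarts, and the coins of rounds $a+1,\dots,c$ do not. Since $|K|\le1/p$,
$$\Pr[R_a]=\Pr[\text{stage reaches }a]\;p(1-p)^{c-a}\ge\frac pe\,\Pr[K\subseteq\text{stage}].$$
On $R_a\cap\mathcal G$, (9) prevents the epoch that starts at $a$ from containing $c$. No coin interrupts this epoch, so it ends with an alarm. It is then the last epoch of the stage, and $Z\ge|K|^{-1/2}$.

It follows that the events $R_a\cap\mathcal G$ are disjoint over all pairs $(K,a)$. Summing over these at most $T$ pairs gives, conditionally,
$$\mathbb E[Z\mathbf 1_{\mathcal G}]\ge\frac p{4e}\,\mathbb E[Y]-T\Pr[\mathcal G^c].\tag{11}$$

**Summing Over Stages.** Let $Q_j$ be the counter in stage $j$, and put $Q_{j+1}=Q_j+Z_j\le2Q_j$. On $\mathcal G$,
$$\sum_j\frac{Z_j}{p_j}=T^{2/3}\sum_j\frac{Q_{j+1}-Q_j}{Q_j^{2/3}}\le(2T)^{2/3}\int_1^{\bar Q}u^{-2/3}\,du\le5\sqrt{\bar NT}.$$
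There are at most $T$ stages, $1/p_j\le T$, and $\Pr[\mathcal G^c]\le T^{-10}$. So (11) gives $\mathbb E\sum_jY_j=O(\sqrt{\bar NT})$.

The nonempty sets $S\cap\text{stage}$ partition $[T]$. Each starts a stage, starts a calm interval, or follows a periodic cut. On $\mathcal G$ there are at most $2\bar N$ periodic cuts within stages, since $\lfloor1/p\rfloor\ge T/(2\bar N)$. So there are $O(\bar N)$ such sets, and the square roots of their lengths sum to $O(\sqrt{\bar NT})$.

By (10), $\mathbb E[\mathbf 1_{\mathcal G}\sum_tg_t]=O(\kappa\sqrt{\bar NT})$. Combining this with (8), Jensen's inequality and $2T\Pr[\mathcal G^c]=O(1)$ proves the theorem. ∎

## Appendix D. Technical Lemmas

### A. Cited Results

**Theorem 6** ([16, Theorem 1]). *Let $X_s$ be predictable and let $\eta_s$ be conditionally $\sigma$-sub-Gaussian. Put $W_n=\lambda I_d+\sum_{s\le n}X_sX_s^\top$. With probability at least $1-\delta$, for all $n$,*
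$$\Big\|\sum_{s\le n}\eta_sX_s\Big\|^2_{W_n^{-1}}\le\sigma^2\Big(2\log\frac1\delta+\log\frac{\det W_n}{\lambda^d}\Big).$$

**Theorem 7** ([15, Theorem 1.1]). *There is a deterministic online algorithm that starts at $y_0=0$, receives convex functions $F_i:\mathbb R^d\to[0,\infty)$, and outputs $y_i$ after seeing $F_i$. On any sequence of at most $T$ functions, and for all $z_0=0,z_1,z_2,\dots$,*
$$\sum_i\big(F_i(y_i)+\|y_i-y_{i-1}\|_2\big)\le O\big(\sqrt{d\log(2T)}\big)\sum_i\big(F_i(z_i)+\|z_i-z_{i-1}\|_2\big).$$

### B. Weights and Concentration

**Lemma 3.** *Weights satisfying (F1) are a convex combination of the indicators of the windows $[a,t)$, $1\le a\le t$. Consequently, an affine inequality satisfied by the weighted pull counts is satisfied by the unweighted counts of some window.*

*Proof.* Give window $[a,t)$ the coefficient $w_{t,a}-w_{t,a-1}$, where $w_{t,0}=0$ and $w_{t,t}=1$. ∎

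**Lemma 4.** *For conditionally $\sigma$-sub-Gaussian noise, with probability at least $1-\delta$, simultaneously for all $t\le T+1$ and all weights satisfying (F1),*
$$\Big\|\sum_{s<t}w_{t,s}\eta_sX_s\Big\|_{V_t^{-1}}\le\sigma\sqrt{2\log(T/\delta)+d\log(1+T)}.$$
*In particular, for $\sigma\le1$ there is an event $\mathcal G$ of probability at least $1-T^{-10}$ on which all these norms are at most $\rho$, and $|\sum_{s\in I}\eta_s|\le\rho\sqrt{|I|}$ for every interval $I$.*

*Proof.* Apply Theorem 6 from each of the $T$ starting rounds with confidence $\delta/T$. This proves the bound for all windows. The function $\|S\|_{V^{-1}}^2=\max_u(2u^\top S-u^\top Vu)$ is jointly convex in $(S,V)$. So Lemma 3 extends the bound to all weights, including data-dependent ones.

For the last claim, take $\delta=(2T)^{-10}$. By the Azuma–Hoeffding inequality and a union bound, the interval bounds fail with probability at most $2T^2e^{-\rho^2/2}\le(2T)^{-10}$. ∎

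**Lemma 5.** *Let Assumption 1 hold, with $\theta_t\equiv\theta$ and $d\le T$. Suppose the coordinates are partitioned into groups of size at most two, every arm is supported in one group, and $\theta$ has norm at most $1/4$ on each group. Then on an event $\mathcal E$ of probability at least $1/2$, for all $t$ and $i$,*
$$e_i^\top\theta+\tfrac12\beta_t\nu_i(t)\le U_t(e_i)\le e_i^\top\theta+\tfrac32\beta_t\nu_i(t).$$

*Proof.* The matrix $V_t$ is block diagonal. Apply Lemma 4 to each group with $\delta=1/(2d)$. The noise term of each block is at most $\sigma\sqrt{6\log(2T)}\le\beta/4$. Its regularization term is at most $\sqrt\lambda/4\le\beta/4$. Cauchy–Schwarz within the block gives $|e_i^\top(\hat\theta_t-\theta)|\le\frac12\beta\,\nu_i(t)$. ∎

### C. Deterministic Inequalities

**Lemma 6.** *A finite sequence of cells carries nonnegative masses, and some cells are marked. Suppose each marked cell is the last of $r$ consecutive cells with total mass at least $r\mu$, for some $r\ge1$ depending on the cell. Then the total mass is at least $\mu$ times the number of marked cells.*

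*Proof.* Take the last marked cell. Delete its $r$ cells and all later cells. This removes mass at least $r\mu$ and at most $r$ marked cells. Repeat on what remains. ∎

**Lemma 7.** *(a) For all reals $c_s$, $\big\|\sum_{s<t}w_{t,s}c_sX_s\big\|_{V_t^{-1}}^2\le\sum_{s<t}w_{t,s}c_s^2$.*

*(b) (Weighted potential lemma [3], [1].) If $w_{t,s}=\gamma^{t-1-s}$ with $\gamma\in(0,1]$, then*
$$\sum_{t\le n}\|X_t\|_{V_t^{-1}}^2\le2d\big(n\log(1/\gamma)+\log(1+n)\big).$$

*Proof.* (a) For every $u$, Cauchy–Schwarz gives $\sum_sw_{t,s}c_sX_s^\top u\le(\sum_sw_{t,s}c_s^2)^{1/2}\|u\|_{V_t}$.

(b) We have $V_{t+1}\succeq\gamma(V_t+X_tX_t^\top)$. Take log-determinants and telescope. Then use $\det V_{n+1}\le\lambda^d(1+n)^d$ and $y\le2\log(1+y)$ for $y\in[0,1]$. ∎
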